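# Two-Sided Compressive Ingham Inequalities: Lower Bounds for Every Sensing Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many sensors must be kept from a Uniform Linear Array (ULA) of $N+1$ elements for the steering matrix of $s$ frequencies, separated by two Rayleigh Lengths (RL), to be well conditioned. Liao's analysis of compressive MUSIC shows that $\mathcal O(s\log s)$ uniformly random sensors suffice. Assuming $N\ge s^{1+\gamma}$ for a fixed $\gamma>0$, we prove that every rule for selecting and weighting sensors without knowledge of the frequencies needs at least $s(\log s)^{1/2-o(1)}$ sensors to keep the condition number bounded. This holds even if the rule only has to succeed with probability $1/2$ on each fixed frequency set. For failure probabilities $s/N\le\epsilon\le s^{-\gamma}$, we show that Liao's order $s\log(s/\epsilon)$ is optimal among all such rules.**

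***Index Terms*—MUSIC, random sensing, compressive discrete Ingham inequalities, lower bounds, additive energy**

## I. Introduction

Joint frequency estimation recovers a set $\mathcal S$ of $s$ frequencies in $\mathbb T=\mathbb R/\mathbb Z$ from snapshots taken at sensor positions $\mathcal N\subset\{0,\dots,N\}$. Each noiseless snapshot lies in the range of the steering matrix
$$\Phi^{\mathcal N}_{\mathcal S}=\big[e^{-2\pi ik\omega}\big]_{k\in\mathcal N,\ \omega\in\mathcal S}\in\mathbb C^{n\times s},\qquad n=|\mathcal N|.$$
The *gap* of $\mathcal S$ is the least distance between two of its points, and 1 RL $=1/N$.

Liao [11, Theorem 2] proved the following compressive Ingham inequalities. Fix $\mathcal S$ with gap at least 2 RL, although a gap slightly above 1 RL is enough, and select $\mathcal N$ uniformly at random. Then, for constants $0<b<B$,
$$b\le\frac1n\sigma_{\min}^2(\Phi^{\mathcal N}_{\mathcal S})\le\frac1n\sigma_{\max}^2(\Phi^{\mathcal N}_{\mathcal S})\le B\tag{1}$$
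with probability $1-\epsilon$ once $n\ge Cs\log(4s/\epsilon)$. Both sides of (1) enter the resulting perturbation bound for MUSIC [11, Theorem 3].

For uniform selection, the logarithm is forced by coupon collecting on a Dirac comb [3], [5], [9]. That argument does not apply to other distributions, and there are reasons to hope for a better one. When $\mathcal S$ is known, $\mathcal O(s)$ weighted sensors give a bounded condition number [4]; see also [12]. Kapralov [9] designed a random pattern of $\mathcal O(s)$ samples, independent of the support, from which $s$ prescribed Fourier coefficients of a fixed signal can be estimated stably.

Our main result is that no distribution independent of $\mathcal S$ achieves (1) with $\mathcal O(s)$ sensors when $N\ge s^{1+\gamma}$. A factor $(\log s)^{1/2-o(1)}$ is always needed, with or without weights. Lower bounds for the restricted isometry property do not imply this, because they choose the bad support after seeing the array. Here it must be chosen before the array is drawn.

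The proof separates arrays by additive energy, a quantity known to govern pair correlations of random dilates [1], [8]. For small energy we need clusters of many sensors, which pair correlations do not supply. We obtain them from a new selection procedure that removes longer linear relations in each round. For large energy we combine Raghavan's form of Freiman's theorem [13] with the arithmetic Kakeya sets of Green and Ruzsa [6]. The idea of applying the pigeonhole principle to dilates of these sets is taken from Bakshi et al. [2], who improved a clustering result of Konyagin, Ruzsa and Schlag [10].

Section II defines sensing geometries, Section III states the lower bounds, Section IV gives examples and Section V concludes. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. We set $\sigma_{\min}(\Phi)=\min_{\|\mathbf c\|_2=1}\|\Phi\mathbf c\|_2$. The additive energy $\mathcal E(\mathcal A)$ is the number of solutions of $k_1+k_2=k_3+k_4$ in $\mathcal A$. The Fejér kernel is
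$$F_H(x)=\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)e(jx)=\frac1H\Big(\frac{\sin\pi Hx}{\sin\pi x}\Big)^2.$$
Logarithms are natural and $C$ denotes absolute constants. Asymptotic notation refers to $s\to\infty$ with $\gamma,\eta,\delta$ fixed, and is uniform over arrays.

## II. Sensing Geometries

A *sensing geometry with $n$ sensors* is any probability distribution, not depending on $\mathcal S$, on pairs $(\mathcal N,w)$. Here $\mathcal N\subset\mathbb Z$ has $n$ elements, and the weights $w_k\ge0$, $k\in\mathcal N$, sum to one. Sensors may lie anywhere in $\mathbb Z$, so $N$ enters our results only through the gap. Define
$$G_{\mathcal S}=(\Phi^{\mathcal N}_{\mathcal S})^*\,\mathrm{diag}(w)\,\Phi^{\mathcal N}_{\mathcal S}.$$
For equal weights, (1) says that the spectrum of $G_{\mathcal S}$ lies in $[b,B]$. Since the diagonal entries are 1, we always have
$$\lambda_{\min}(G_{\mathcal S})\le1\le\lambda_{\max}(G_{\mathcal S}).\tag{2}$$
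The next lemma reduces lower bounds on $\lambda_{\max}$ to the unweighted case.

**Lemma 1.** *Let $s\ge2$, fix $(\mathcal N,w)$, and put $\mathcal N'=\{k:w_k\ge1/(2n)\}$. At least one of the following holds.*

1) *$\lambda_{\max}(G_{\mathcal S})\ge\frac12\log s$ for all $\mathcal S$ of size $s$.*
2) *$|\mathcal N'|\ge s/\log s$, and $\lambda_{\max}(G_{\mathcal S})\ge\sigma^2_{\max}(\Phi^{\mathcal N'}_{\mathcal S})/(2n)$ for all $\mathcal S$.*

*Proof:* A single row gives $\lambda_{\max}\ge sw_k$, so 1) holds unless every weight is below $(\log s)/(2s)$. In that case $|\mathcal N'|\ge s/\log s$, because $\mathcal N'$ carries weight at least $1/2$. Discarding the other rows gives 2). ∎

## III. Lower Bounds on the Number of Sensors

When the failure probability is small, a short argument already applies to the lower inequality in (1).

**Theorem 1.** *Let $s\ge2$, $b\in(0,1)$ and $q>0$. Suppose a sensing geometry with $n$ sensors satisfies $\mathbb P(\lambda_{\min}(G_{\mathcal S})\ge b)\ge1-\epsilon$ for each $\mathcal S$ of size $s$ and gap at least $q$. Then*
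$$n\ge\frac{b}{240\log\lceil13/\sqrt b\rceil}\;s\log\frac1{\epsilon+3sq}.\tag{3}$$

*Proof:* We may assume $3sq<1$. Put $R=\lfloor s/2\rfloor\ge s/3$, $h=10/b$ and $\ell=\lceil13/\sqrt b\rceil$. For independent uniform $\alpha,\beta\in\mathbb T$, take the frequencies $j\alpha+j'\beta$ with $0\le j<R$ and $j'\in\{0,1\}$. Up to sign they have fewer than $3R$ differences, each uniform on $\mathbb T$. Their gap is therefore below $q$ with probability at most $3sq$. If $s$ is odd, add a frequency at distance at least $q$ from the others. This cannot increase $\lambda_{\min}$.

Fix $(\mathcal N,w)$ and $\alpha$, and let $\mathcal N_\theta=\{k\in\mathcal N:\|\alpha k-\theta\|\le h/R\}$. Since $F_R(x)\le1/(4R\|x\|^2)$, the averages over $\theta$ of
$$|\mathcal N_\theta|,\qquad\sum_kw_kF_R(\alpha k-\theta),\qquad\sum_{k\notin\mathcal N_\theta}w_kF_R(\alpha k-\theta)$$
are at most $2hn/R$, $1$ and $1/(2h)$. By Markov's inequality, some $\theta$ makes all three at most four times these bounds. In particular $|\mathcal N_\theta|\le240n/(bs)$.

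Partition $\mathbb T^{\mathcal N_\theta}$ into cubes of side $1/\ell$. Under $\beta\mapsto(\beta k)_{k\in\mathcal N_\theta}$, some cube has a preimage of measure at least $\ell^{-|\mathcal N_\theta|}$. Subtracting one of its points from this preimage shows that, with at least this probability, $\|\beta k\|\le1/\ell$ on $\mathcal N_\theta$. For such $\beta$, the unit vector $c_{j,j'}=(-1)^{j'}e(j\theta)/\sqrt{2R}$ satisfies
$$\mathbf c^*G_{\mathcal S}\mathbf c=\sum_kw_kF_R(\alpha k-\theta)(1-\cos2\pi\beta k)\le\frac{8\pi^2}{\ell^2}+\frac4h<b.$$
Averaging over $\alpha$ and the geometry gives $\epsilon+3sq\ge\ell^{-240n/(bs)}$, which is (3). ∎

**Remark 1.** *For fixed $b$, $q=2/N$ and $s/N\le\epsilon\le s^{-\gamma}$, the right side of (3) has order $s\log(s/\epsilon)$. By (2), a bounded condition number implies a constant lower bound on $\lambda_{\min}$. So in this range no geometry improves on [11] by more than a constant factor.*

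For constant $\epsilon$, Theorem 1 is only linear in $s$. To go further we construct one random support on which every array has a large singular value with probability tending to one. The proof is in the appendix.

**Theorem 2.** *Fix $\eta\in(0,1/4)$. For all large $s$ there is a random set $\mathcal S\subset\mathbb T$, always of size $s$ and gap at least $s^{-1-\eta}$, such that every finite $\mathcal N\subset\mathbb Z$ with $|\mathcal N|\ge s/\log s$ satisfies*
$$\mathbb P\Big(\sigma^2_{\max}(\Phi^{\mathcal N}_{\mathcal S})\ge s(\log s)^{1/2-\eta}\Big)=1-o(1).\tag{4}$$
*For each fixed $\delta>0$, the same statement holds with exponent $1-\eta$ if $\mathcal N$ is also required to satisfy $\mathcal E(\mathcal N)\le s^{3-\delta}$.*

Exchanging the order of the two random choices yields the bound for sensing geometries.

**Theorem 3.** *Fix $\eta\in(0,1/4)$ and let $s$ be large. For every sensing geometry with $n\ge s$ sensors there is a fixed $\mathcal S$, of size $s$ and gap at least $s^{-1-\eta}$, such that with probability $1-o(1)$,*
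$$\frac{\lambda_{\max}(G_{\mathcal S})}{\lambda_{\min}(G_{\mathcal S})}\ge\lambda_{\max}(G_{\mathcal S})\ge\frac s{2n}(\log s)^{1/2-\eta}.\tag{5}$$
*In particular, let $N\ge2s^{1+\eta}$. If, for each $\mathcal S$ of size $s$ and gap at least 2 RL, the condition number of $G_{\mathcal S}$ is at most $B$ with probability at least $1/2$, then*
$$n\ge\frac1{2B}\,s(\log s)^{1/2-\eta}.$$

*Proof:* For each $(\mathcal N,w)$, Lemma 1, Theorem 2 and (2) give (5) with probability $1-o(1)$ over $\mathcal S$. By Fubini's theorem, some realization of $\mathcal S$ satisfies (5) with that probability over the geometry. The last claim follows, since $G_{\mathcal S}$ is singular when $n<s$. ∎

When $N\ge s^{1+\gamma}$, we may take $\eta$ arbitrarily small. This gives the exponent $1/2-o(1)$.

**Remark 2.** *In [11] the frequencies lie on a grid of spacing $1/p$ with $p\gg N$. Suppose $p\ge10N$ and $\mathcal N\subset\{0,\dots,N\}$. Rounding to this grid reduces the gap by at most $0.1$ RL. Expanding the extra phases in a Taylor series shows that it changes $\mathrm{diag}(w)^{1/2}\Phi^{\mathcal N}_{\mathcal S}$ by at most $e^{\pi N/p}-1<0.37$ times its spectral norm. Thus (5) holds on the grid up to a factor 3.*

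## IV. Examples

*Nonredundant arrays.* A Golomb ruler has distinct nonzero differences, so $\mathcal E(\mathcal N)<2n^2$. By the second part of Theorem 2 and Fubini's theorem, every distribution on such arrays needs at least $s(\log s)^{1-o(1)}$ sensors to satisfy (1) with probability $1/2$, when $N\ge s^{1+\gamma}$. Nearly the whole logarithm survives, whatever the dependence between the sensor positions.

*Arrays with a long uniform subarray.* Suppose $\mathcal N$ contains an arithmetic progression of $s/\log s$ or more terms, as nested and coprime arrays with $n\ge s$ do. Applying Lemma 9 below to $\lceil s/\log s\rceil$ consecutive terms of this progression gives
$$\sigma^2_{\max}(\Phi^{\mathcal N}_{\mathcal S})\ge s\exp\big((\log s)^{1/2-\eta}\big)$$
with probability $1-o(1)$. For the upper inequality in (1), these arrays are much worse than uniformly random ones, even if their spacings are randomized.

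## V. Conclusions

For $N\ge s^{1+\gamma}$, no redesign of the sensing geometry removes the logarithmic factor from the two-sided compressive Ingham inequalities. At constant failure probability it can save at most a factor $(\log s)^{1/2+o(1)}$. For $s/N\le\epsilon\le s^{-\gamma}$ it can save only a constant.

This paper does not decide whether the exponent $1/2$ is best possible. Also, Theorems 2 and 3 concern the largest singular value and the condition number. They make no claim about the lower inequality alone, or about the failure of MUSIC itself.

## Appendix

The proof of Theorem 2 has three parts. Sections A and B construct frequencies for arrays of small and large energy, respectively. Section C merges the two families and enforces the gap.

Let $\kappa=1/2$ for the first assertion and $\kappa=1$ for the second. Put
$$a=\lceil s/\log s\rceil,\qquad m=\lceil16(\log s)^{\kappa-\eta}\rceil,\qquad K=\exp(m^{1+\eta}).$$
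Then $m\ge(\log s)^{1/4}$ and $K=s^{o(1)}$. Deleting rows or columns cannot increase $\sigma_{\max}$, so we work with any subset $\mathcal A\subset\mathcal N$ of size $a$. Throughout, $s$ is sufficiently large.

### A. Arrays of small energy

Assume $\mathcal E(\mathcal A)\le a^3/K$. We show that a random dilate of $\mathcal A$ in $\mathbb T^D$ has $m$ points in a very small box. Set
$$t=\lceil3/\eta\rceil,\quad W=\lceil m^{1/t}\rceil,\quad r=40W,\quad D=tr+6,\quad M=2^{\lceil m^{2/t}\rceil},$$
$$M_t=M,\qquad M_{i-1}=2M_i^{r+1}\ \ (1\le i\le t),\qquad g_i=4W^i\ \ (0\le i\le t).$$
We have $D\log D=o(\log M)$ and $\log M_0\le(r+2)^t\log M=\mathcal O(m^{1+2/t})$. Hence
$$M\ge8\cdot3^r,\qquad M^{1/2}\ge2^{t+6}m(3D)^D\log s,\qquad M_0^{20}\le K\le a.\tag{6}$$
The definitions also give
$$M_{i-1}^{g_{i-1}}\ge M_i^{40g_i},\qquad g_t\ge4m,\qquad M_i^{g_i}\ge M^{4m},\qquad M_0\ge M^{40m}.\tag{7}$$
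Let $L=\lfloor(a/(2M_0))^{1/5}\rfloor$, so that $L\ge M_0^3$ and $2M_0\le a/L^5\le64M_0$.

Assign a scale $L_\nu$ to each coordinate $\nu=1,\dots,D$. Five coordinates belong to *round* 0 and have $L_\nu=L$. For $1\le i\le t$, another $r$ coordinates belong to round $i$ and have $L_\nu=M_i$. The last coordinate has $L_D=M^{3/2}/m$. By (6),
$$\prod_\nu L_\nu=L^5\cdot\frac{M_0}{2^tM}\cdot\frac{M^{3/2}}m\ge\frac{aM^{1/2}}{2^{t+6}m}\ge(3D)^Ds.\tag{8}$$

Let $\alpha,\theta\in\mathbb T^D$ be independent and uniform. An integer $k$ *passes test $\nu$* if
$$\|\alpha_\nu k-\theta_\nu\|\le\frac1{2L_\nu}.\tag{9}$$
A *run* starts with $\mathcal A$. In round $i=0,\dots,t$, it keeps the $M_i$ smallest current elements that pass all tests of that round. It aborts if there are fewer than $M_i$ such elements.

Given the earlier rounds, distinct integers pass round $i$ pairwise independently, and the expected number passing is at least $2M_i$. By Chebyshev's inequality, the run aborts with probability at most $\sum_i2/M_i=o(1)$.

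We study two runs with the same $\alpha$ and independent shifts $\theta,\theta'$. Represent $k$ by $(k,1,0)\in\mathbb Z^3$ in the first run and by $(k,0,1)$ in the second. For such a vector $v$, test $\nu$ reads $\|\xi_\nu\cdot v\|\le1/(2L_\nu)$, where the $\xi_\nu=(\alpha_\nu,-\theta_\nu,-\theta'_\nu)$ are independent and uniform on $\mathbb T^3$. If both runs complete round $i$, let $V_i$ be the set of their $2M_i$ vectors.

A *relation* is a nonzero integer vector $c$ with $\sum_vc_vv=0$. Its *length* is the size of its support and its *height* is $\|c\|_\infty$. Call $V_i$ *good* if it has no relation of length at most $g_i$ and height at most $M_i^3$.

For an integer $H\ge1$, the indicator of $\|x\|\le1/(2H)$ is at most $3F_H(x)/H$. Expanding a product of these kernels shows that, for uniform $\xi\in\mathbb T^3$,
$$\mathbb P\Big(\max_{j\le\ell}\|\xi\cdot v_j\|\le\frac1{2H}\Big)\le\Big(\frac3H\Big)^\ell\,\#\Big\{c\in\mathbb Z^\ell:\|c\|_\infty\le H,\ \sum_jc_jv_j=0\Big\}.\tag{10}$$

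**Lemma 2.** *The probability that $V_0$ exists and is not good is at most $M^{-20m}$.*

*Proof:* The $2a$ starting vectors have no relation of length 1 or 2. Let $f(x)=\sum_{k\in\mathcal A}e(kx)$. For $h\ge3$ and nonzero integers $c_1,\dots,c_h$, Hölder's inequality bounds the number of solutions of $\sum c_ik_i=0$ in $\mathcal A^h$ by
$$\int\prod_i|f(c_ix)|\,dx\le\int|f|^h\le a^{h-3}\big(a\,\mathcal E(\mathcal A)\big)^{1/2}\le a^{h-1}K^{-1/2}.\tag{11}$$

Fix $\ell\le4$, $j\ge1$ and linearly independent $c^{(1)},\dots,c^{(j)}\in\mathbb Z^\ell$. We claim that at most $2^\ell a^{\ell-j}K^{-1/2}$ tuples of $\ell$ distinct starting vectors satisfy these relations. Row reduction expresses $j$ pivot entries in terms of $\ell-j$ free entries. If a solution exists, the first reduced row involves one pivot and at least two free entries. Clear its denominators and apply (11) to first coordinates. Each remaining free entry has $a$ possible first coordinates, and there are $2^\ell$ ways to assign entries to runs. This proves the claim.

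Now take a tuple of distinct starting vectors with a relation of height at most $L$. Let $c^{(1)},\dots,c^{(j)}$ be independent relations attaining those successive minima of its relation lattice, in the norm $\|\cdot\|_\infty$, that are at most $L$. A lattice of rank $h$ with minima $\lambda_i$ has at most $2^{h-1}\prod_i(2L/\lambda_i+1)$ points of norm at most $L$ [7]. So the count in (10), with $H=L$, is at most $C\prod_{i\le j}(L/\|c^{(i)}\|_\infty)$. The tuple therefore passes the five tests with probability at most
$$CL^{-5(\ell-j)}\prod_{i\le j}\|c^{(i)}\|_\infty^{-5}.$$
Sum over $\ell$, $j$, the $c^{(i)}$ and the tuples. Since $\sum_{c\in\mathbb Z^4\setminus\{0\}}\|c\|_\infty^{-5}<\infty$, the total is at most
$$CK^{-1/2}(a/L^5)^3\le CM_0^{-7}\le M^{-20m}.$$
As $L\ge M_0^3$, this covers every way in which $V_0$ can fail to be good. ∎

The next lemma is the key step. The absence of short relations makes long relations so rare that one more round removes them.

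**Lemma 3.** *Let $1\le i\le t$. Condition on any outcome of the earlier rounds in which $V_{i-1}$ exists and is good. Then the probability that $V_i$ exists and is not good is at most $M^{-20m}$.*

*Proof:* Consider only relations on $V_{i-1}$ of height at most $M_i^3$. Each has length $\ell>g_{i-1}$. Put $u=g_{i-1}/2$ and order $V_{i-1}$. Write such a relation as $c=c'+c''$, where $c'$ consists of its first $u$ nonzero entries.

Two different relations with the same $c''$ would differ by a relation of length at most $2u=g_{i-1}$ and height at most $2M_i^3\le M_{i-1}^3$. This is impossible because $V_{i-1}$ is good. Thus $c''$ determines $c$, and the number of relations of length $\ell$ is at most
$$(4M_{i-1}M_i^3)^{\ell-u}.$$

If $V_i$ is not good, it contains the support of one of these relations with $\ell\le g_i$, and we may take that support minimal under inclusion. After one vector is deleted from a minimal support, no relation of height at most $M_i^3$ remains. By (10), the whole support passes the $r$ tests with probability at most
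$$\Big(\frac3{M_i}\Big)^{r(\ell-1)}=\Big(\frac{2\cdot3^rM_i}{M_{i-1}}\Big)^{\ell-1}.$$
Using $u-1\ge g_{i-1}/4$, (6) and (7), the union bound is at most
$$M_{i-1}^{1-u}\sum_{\ell=1}^{g_i}(8\cdot3^rM_i^4)^{\ell-1}\le M_{i-1}^{-g_{i-1}/4}M_i^{5g_i}\le M_i^{-5g_i}\le M^{-20m}.\qquad∎$$

**Lemma 4.** *With probability $1-o(1)$ over $\alpha$, there is a shift $\theta$ for which $m$ elements of $\mathcal A$ pass all $D$ tests.*

*Proof:* By Lemmas 2 and 3,
$$\mathbb P(V_t\text{ exists and is not good})\le(t+1)M^{-20m}.\tag{12}$$
Put $H=M^3$. Let $\Omega$ be the event that the first run does not abort and that its final vectors have no relation of length at most $g_t$ and height at most $H$. Then $\mathbb P(\Omega)=1-o(1)$.

On $\Omega$, let $k_1,\dots,k_m$ be the smallest integers kept by the first run in round $t$. Put $x_j=\alpha_Dk_j-\theta_D$ and
$$\Psi=\prod_{j=1}^mF_H(x_j),\qquad\Delta=\sum_{j=1}^m(1-\cos2\pi x_j).$$
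Set $\Psi=\Delta=0$ off $\Omega$, and define $\Psi'$ in the same way from the second run.

The rounds do not use coordinate $D$. Both $\Psi$ and $\Psi\Delta$ have degree at most $H$ in each $x_j$. On $\Omega$, only their constant terms survive integration over $(\alpha_D,\theta_D)$, because any other surviving term would give a forbidden relation. The constant term of $F_H(x)(1-\cos2\pi x)$ is $1/H$, so
$$\mathbb E\Psi=1-o(1),\qquad\mathbb E[\Psi\Delta]\le m/H.$$
Likewise, when $V_t$ is good, $\Psi\Psi'$ has integral 1 over $\xi_D$, since $2m\le g_t$. It vanishes when $V_t$ does not exist, and it never exceeds $H^{2m}$. By (12),
$$\mathbb E\big[(\mathbb E[\Psi\mid\alpha])^2\big]=\mathbb E[\Psi\Psi']\le1+(t+1)M^{-14m}=1+o(1).$$

Chebyshev's and Markov's inequalities now give, with probability $1-o(1)$,
$$\mathbb E[\Psi\mid\alpha]\ge\tfrac12,\qquad\mathbb E[\Psi\Delta\mid\alpha]\le m^2/H.$$
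For such $\alpha$, some $\theta$ has $\Psi>0$ and $\Delta\le2m^2/H$. Since $1-\cos2\pi x\ge8\|x\|^2$, we obtain $\|x_j\|\le m/(2\sqrt H)=1/(2L_D)$ for all $j$. Hence $k_1,\dots,k_m$ also pass the last test. ∎

By (8), we can fix a set $\mathcal J$ of $\lfloor s/2\rfloor$ integer vectors $\mathbf j$ in the box $0\le j_\nu\le L_\nu/(3D)$. This set does not depend on $\mathcal A$.

**Lemma 5.** *With probability $1-o(1)$ over $\alpha$, every $\mathcal S$ containing at least $s/4$ distinct frequencies $\mathbf j\cdot\alpha$ with $\mathbf j\in\mathcal J$ satisfies $\sigma^2_{\max}(\Phi^{\mathcal A}_{\mathcal S})\ge ms/16$.*

*Proof:* Take $\theta$ from Lemma 4, and let $\mathcal J'$ index these frequencies. Use the unit vector with entries $e(\mathbf j\cdot\theta)/\sqrt{|\mathcal J'|}$ on $\mathcal J'$ and zero elsewhere. For each of the $m$ sensors $k$, (9) gives $\|\mathbf j\cdot(k\alpha-\theta)\|\le1/6$. The corresponding entry of the image vector therefore has real part at least $\sqrt{|\mathcal J'|}/2$. Summing squares gives at least $m|\mathcal J'|/4\ge ms/16$. ∎

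### B. Arrays of large energy

Now let $\kappa=1/2$ and $\mathcal E(\mathcal A)>a^3/K$. We recall two results from additive combinatorics.

**Lemma 6** (Balog–Szemerédi–Gowers [15, Section 2.5])**.** *If $K\ge2$ and $\mathcal E(\mathcal A)\ge|\mathcal A|^3/K$, then some $\mathcal A'\subset\mathcal A$ satisfies $|\mathcal A'|\ge K^{-C}|\mathcal A|$ and $|\mathcal A'+\mathcal A'|\le K^C|\mathcal A'|$.*

A *convex progression of dimension $d'$* is a set $P=\varphi(\mathbb Z^{d'}\cap\mathcal C)$, where $\mathcal C\subset\mathbb R^{d'}$ is a convex body symmetric about 0 and $\varphi:\mathbb Z^{d'}\to\mathbb Z$ is a homomorphism.

**Lemma 7** (Raghavan [13, Theorem 1.4])**.** *A finite $\mathcal A'\subset\mathbb Z$ with $|\mathcal A'+\mathcal A'|\le K'|\mathcal A'|$ is covered by at most $\exp(f)$ translates of a convex progression of dimension at most $f$ and size at most $\exp(f)|\mathcal A'|$, where $f=C\log(3K')\log\log(3K')$.*

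Reference [13] is a preprint. With Sanders' earlier bound $f=\mathcal O(\log^{3+o(1)}(2K'))$ from [14], the same proof gives (4) with exponent $1/6-\eta$ for small $\eta$.

Set
$$d=\lceil(\log s)^{(1-\eta)/2}\rceil,\qquad J=\lceil e^{2d}\rceil,\qquad X=\lceil e^{7d^2}s\rceil.$$
Since $\log K=\mathcal O((\log s)^{(1-\eta)/2-\eta^2})$, we have $\log K\log\log K=o(d)$. Lemmas 6 and 7 give a set $\mathcal B\subset\mathcal A$ inside a translate of a convex progression $P$, with
$$\dim P\le d,\qquad|\mathcal B|\ge e^{-d}s,\qquad|P|\le e^ds.$$
Define $\psi(y)=\big||\mathcal B|^{-1}\sum_{k\in\mathcal B}e(ky)\big|^2$.

**Lemma 8.** *For every $\beta\in\mathbb T$ there is an integer $1\le x\le X$ such that $\psi(jx\beta)\ge3/4$ for $0\le j<J$.*

*Proof:* Put $h=J^3$ and write $P=\varphi(\mathbb Z^{d'}\cap\mathcal C)$. Take a maximal subset of $\mathbb Z^{d'}\cap h\mathcal C$ whose nonzero differences lie outside $\mathcal C$. The translates of $\mathcal C/2$ by its points are disjoint and lie in $(h+\frac12)\mathcal C$, so it has at most $(2h+1)^d$ points. By maximality, the translates of $\mathbb Z^{d'}\cap\mathcal C$ by these points cover $\mathbb Z^{d'}\cap h\mathcal C$. Hence the $h$-fold sumset of $\mathcal B$ has at most $(2h+1)^de^ds$ elements. Parseval's identity and the Cauchy–Schwarz inequality give
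$$\int\psi^h\ge\frac1{(2h+1)^de^ds}\ge\frac{2e^{-7d^2}}s.$$

Let $\rho=\sqrt{1-\psi}$. The identity
$$\rho(y)^2=\frac1{2|\mathcal B|^2}\sum_{k,k'\in\mathcal B}|1-e((k-k')y)|^2$$
shows that $\rho$ is even and subadditive. Put $\Gamma=\{y:\rho(y)\le1/(4J)\}$. Since $\int\psi=1/|\mathcal B|$,
$$\int_{\mathbb T\setminus\Gamma}\psi^h\le\Big(1-\frac1{16J^2}\Big)^{h-1}\frac{e^d}s\le\frac{e^{d-J/17}}s\le\frac{e^{-7d^2}}s.$$
So $\Gamma$ has measure at least $1/X$, and two of the $X+1$ sets $\Gamma+i\beta$, $0\le i\le X$, intersect. This gives $1\le x\le X$ with $x\beta\in\Gamma-\Gamma$. Then $\rho(x\beta)\le1/(2J)$, and $\rho(jx\beta)\le1/2$ for $0\le j<J$. ∎

We next need a small set containing many progressions of every difference $x\le X$. We adapt the construction in [6, Section 5]. Let $Q$ be the product of the first $z$ odd primes, with $z$ maximal subject to $Q\le s^{\eta/4}$. By Chebyshev's prime estimates, $z$ has order $\log s/\log\log s$, so $d^2=o(z)$. Define
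$$\mathcal U=\{u\in\mathbb Z\cap[0,JX):\ u\equiv y^2+jy\ (\mathrm{mod}\ Q)\text{ for some }y\in\mathbb Z,\ 0\le j<J\}.$$
For fixed $j$, the polynomial $y^2+jy$ takes $(p+1)/2\le2p/3$ values modulo an odd prime $p$. Therefore
$$|\mathcal U|\le J(2/3)^z(JX+Q)\le s/2.$$
The set $\mathcal U$ does not depend on $\mathcal A$.

**Lemma 9.** *Let $\beta_0,\beta\in\mathbb T$. Suppose $\mathcal S$ contains distinct frequencies $\beta_0+u\beta$ for all but at most $s^{1-\eta/2}$ elements $u\in\mathcal U$. Then $\sigma^2_{\max}(\Phi^{\mathcal A}_{\mathcal S})\ge\frac34e^ds$.*

*Proof:* Take $x$ from Lemma 8. For each $0\le u<X$ with $u\equiv x^2\pmod Q$, the progression $\{u+jx:0\le j<J\}$ lies in $\mathcal U$. There are at least $\lfloor X/Q\rfloor\ge s^{1-\eta/4}$ such progressions, and each integer lies in at most $J=s^{o(1)}$ of them. So one of them avoids all the omitted elements.

Thus $\mathcal S$ contains $J$ distinct frequencies $\omega+jx\beta$, $0\le j<J$. Let $\mathbf v$ be the column at $\omega$, restricted to $\mathcal B$ and normalized. Then
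$$\|(\Phi^{\mathcal B}_{\mathcal S})^*\mathbf v\|_2^2\ge|\mathcal B|\sum_{j=0}^{J-1}\psi(jx\beta)\ge\tfrac34J|\mathcal B|\ge\tfrac34e^ds.\qquad∎$$

### C. The random support

Choose $\alpha\in\mathbb T^D$ and $\beta_0,\beta\in\mathbb T$ independently and uniformly. Form the list
$$(\mathbf j\cdot\alpha)_{\mathbf j\in\mathcal J},\qquad(\beta_0+u\beta)_{u\in\mathcal U}.$$
It has at most $s$ entries, and the difference of any two entries is uniform on $\mathbb T$. Delete every entry that lies within $s^{-1-\eta}$ of another. The expected number deleted is at most $2s^{1-\eta}$. So with probability at least $1-2s^{-\eta/2}$, at most $s^{1-\eta/2}$ entries are deleted.

Add frequencies one at a time, preserving the gap $s^{-1-\eta}$, until there are exactly $s$. This is possible because the excluded arcs have total length at most $2s^{-\eta}<1$. The distribution of the resulting set $\mathcal S$ does not depend on the array.

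If $\mathcal E(\mathcal A)\le a^3/K$, Lemma 5 gives $\sigma^2_{\max}\ge ms/16\ge s(\log s)^{\kappa-\eta}$ with probability $1-o(1)$. This case always applies to the second assertion of Theorem 2, since $s^{3-\delta}\le a^3/K$. Otherwise $\kappa=1/2$, and with probability $1-o(1)$ Lemma 9 gives the larger bound $\frac34e^ds$. This proves Theorem 2. ∎

## References

[1] C. Aistleitner, G. Larcher and M. Lewko, "Additive energy and the Hausdorff dimension of the exceptional set in metric pair correlation problems," *Israel Journal of Mathematics*, **222**, pp. 463–485, 2017.

[2] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul and A. Westover, "Lower bounds for linear hashing via arithmetic Kakeya," arXiv:2608.24866, 2026.

[3] A. S. Bandeira, M. E. Lewis and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *Journal of Fourier Analysis and Applications*, **24**, pp. 935–956, 2018.

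[4] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, **41(6)**, pp. 1704–1721, 2012.

[5] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Transactions on Information Theory*, **52(2)**, pp. 489–509, 2006.

[6] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Periodica Mathematica Hungarica*, **78**, pp. 135–151, 2019.

[7] M. Henk, "Successive minima and lattice points," *Rendiconti del Circolo Matematico di Palermo, Serie II, Supplemento*, **70**, pp. 377–384, 2002.

[8] A. Hinrichs, L. Kaltenböck, G. Larcher, W. Stockinger and M. Ullrich, "On a multi-dimensional Poissonian pair correlation concept and uniform distribution," *Monatshefte für Mathematik*, **190**, pp. 333–352, 2019.

[9] M. Kapralov, "Sample efficient estimation and recovery in sparse FFT via isolation on average," *IEEE FOCS*, 2017.

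[10] S. V. Konyagin, I. Z. Ruzsa and W. Schlag, "On uniformly distributed dilates of finite integer sequences," *Journal of Number Theory*, **82**, pp. 165–187, 2000.

[11] W. Liao, "MUSIC for joint frequency estimation: Stability with compressive measurements," *IEEE GlobalSIP*, 2014.

[12] S. Nitzan, A. Olevskii and A. Ulanovskii, "Exponential frames on unbounded sets," *Proceedings of the American Mathematical Society*, **144**, pp. 109–118, 2016.

[13] R. Raghavan, "Improved bounds for the Freiman-Ruzsa theorem," arXiv:2512.11217, revised version.

[14] T. Sanders, "The structure theory of set addition revisited," *Bulletin of the American Mathematical Society*, **50**, pp. 93–127, 2013.

[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
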